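# The Approximability of Caching in Networks: A Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The network caching problem asks for a placement of contents in caches of limited capacity that maximizes the cache hit rate. Ganian, Mc Inerney and Tsigkari showed that it stays NP-hard under almost all standard structural restrictions on the network. We determine what such restrictions are worth once approximation is allowed. Fix a class of networks closed under topological minors, and suppose that every cache has room for $k$ contents of the largest size. Assuming P ≠ NP, we prove that the fraction of the optimum that polynomial-time algorithms must give up is $0$, $\Theta(1/\sqrt k)$, or $\Theta(1)$, for equal and for arbitrary content sizes. Which case holds depends only on whether the class contains all subdivided stars and whether it contains all subcubic graphs. Planar networks of bounded degree fall in the first case, where we give an efficient approximation scheme for arbitrary capacities. Trees and general planar networks fall in the second. The bound $\Theta(1/\sqrt k)$ also holds for caches of equal range at given positions in the plane, however densely they are placed. Finally, on forests the optimum can be matched in polynomial time by doubling each cache and adding room for one content, and no smaller factor suffices unless P = NP.

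## 1 Introduction

Content delivery networks and wireless edge systems fill their caches ahead of time, based on predicted demand. In the standard model, due to Shanmugam et al. (2013), a bipartite graph records which users can reach which caches. The task is to choose the contents of each cache so that as much demand as possible is served by a reachable cache.

Ganian et al. (2025) studied when this problem can be solved exactly. They considered unit content sizes (HomNC), sizes in unary (HetNC-U), and sizes in binary (HetNC-B). Their findings on network structure are largely negative. HetNC-B is NP-hard with one cache and one user, and HomNC is NP-hard on subdivided stars and on planar networks of bounded degree. Pintér and Stangl (2026) later settled the remaining homogeneous cases by proving that HomNC is fixed-parameter tractable in the number of caches.

For large networks one therefore has to approximate. With unit sizes, the ratio $1-(1-1/d)^d$ is achievable when each user reaches at most $d$ caches (Shanmugam et al., 2013). With arbitrary sizes, the ratio $1-1/e-\varepsilon$ is achievable (Fleischer et al., 2011). These guarantees concede at least a quarter of the optimum as soon as caches overlap. They improve neither on planar networks nor when the caches are large. The aim of this article is to establish how much of this loss is necessary.

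**Our Contributions.** Call an instance *$k$-large* if every cache has room for $k$ contents of the largest size. The *loss* of a class of networks is the infimum fraction of the optimum that a polynomial-time algorithm gives up on its $k$-large instances. Our main result (Theorem 11) determines the order of the loss for every class closed under topological minors, assuming P ≠ NP. Such classes capture bounded treewidth, treedepth, feedback edge number, vertex cover number and degree, as well as planarity and all combinations of these. There are exactly three outcomes, shown in Table 1.

| The class contains | Loss | Examples |
|---|---|---|
| neither all subdivided stars nor all subcubic graphs | $0$ | bounded vertex cover number; bounded degree together with planarity or bounded treewidth |
| all subdivided stars, but not all subcubic graphs | $\Theta(1/\sqrt k)$ | forests; treewidth at most $w$, for $w\ge1$; planar graphs; bounded genus |
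| all subcubic graphs | $\Theta(1)$ | maximum degree 3; all graphs |

*Table 1: The landscape shared by HomNC, HetNC-U and HetNC-B, assuming P ≠ NP. The hidden constants do not depend on the class.*

We first give an efficient polynomial-time approximation scheme (EPTAS) for HetNC-B parameterized by the number of distinct cache neighborhoods (Theorem 3). This yields the first row, with no assumption on capacities (Theorem 5). We then reduce the case of large caches to a problem about a single content (Theorem 6). We solve that problem approximately on minor-free networks (Corollary 7). We also do so on unit-disk networks of arbitrary density (Theorem 8), which model base stations of equal range and need not exclude any minor. Theorems 9 and 10 supply the matching lower bounds, already for HomNC.

As a by-product, we determine which combinations of the six parameters of Ganian et al. admit an approximation scheme (Corollary 12). Lastly, we show that on sparse networks a constant factor of extra memory removes the loss entirely, and that the best factor on forests is 2 unless P = NP (Theorems 14 and 15).

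Several ingredients have precedents. With one user, HetNC-B is Multiple Knapsack, for which Jansen (2009) gave an EPTAS. For a fixed number of cache neighborhoods, a randomized PTAS follows from Fairstein et al. (2021). Their more general problem has no EPTAS unless FPT = W[1], whereas Theorem 3 is both efficient and deterministic. Theorem 6 follows the configuration LP approach to welfare maximization (e.g., Feige and Vondrák, 2010). Losses of order $1/\sqrt k$ are familiar from multi-unit allocation (Alaei, 2014) and multi-coverage (Barman et al., 2020). Other borrowed ideas are credited where they are used.

## 2 Setup and Problem Definitions

A *network* is a bipartite graph $G=(\mathcal C,\mathcal U,\mathcal E)$ of caches, users and links. Each cache $c$ has a capacity $\kappa(c)\in\mathbb Z^+$. Each content $s$ of the catalog $\mathcal S$ has a size $\sigma(s)\in\mathbb Z^+$, and $\sigma_{\max}$ is the largest size. User $u$ has a rational *demand* $d_{us}\ge0$ for $s$, which is the product of its weight and its request probability. The *value* of storing $s$ in a set $X$ of caches is

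$$f_s(X):=\sum_{u\in N(X)}d_{us}.$$

An *allocation* $Z$ assigns a set $Z(c)$ of contents to each cache. It is *feasible* if each $Z(c)$ has total size at most $\kappa(c)$. Writing $X_s:=\{c: s\in Z(c)\}$, its *cache hit rate* is $CH(Z):=\sum_s f_s(X_s)$.

> **Network-Caching**
>
> **Input:** A network, capacities, content sizes, and demands.
>
> **Task:** Find a feasible allocation $Z$ maximizing $CH(Z)$.

We write OPT for the optimum and $n$ for the input length. In HomNC all sizes are 1, while in HetNC-U and HetNC-B they are encoded in unary and in binary, respectively. The six parameters of Ganian et al. are the numbers $C$, $U$ and $S$ of caches, users and contents, the maximum capacity $K$, the maximum degree $\Delta$, and the maximum number $\lambda$ of contents that one user demands.

An instance is *$k$-large*, for an integer $k\ge1$, if $\kappa(c)\ge k\sigma_{\max}$ for all $c$. Fix one of the three variants and a class $\mathcal G$ of graphs. The *loss* $L_{\mathcal G}(k)$ is the infimum of all $\delta$ for which some deterministic polynomial-time algorithm achieves $(1-\delta)\mathrm{OPT}$ on every $k$-large instance whose network is in $\mathcal G$. Either side of a bipartite graph in $\mathcal G$ may serve as the caches. An *EPTAS* achieves $(1-\varepsilon)\mathrm{OPT}$ in time $g(\varepsilon)\cdot n^{O(1)}$ for a computable $g$.

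A graph is *subcubic* if its maximum degree is at most 3. The *subdivided star with $t$ legs* arises from $K_{1,t}$ by subdividing each edge once. A *topological minor* of a graph is obtained by deleting vertices and edges and suppressing vertices of degree 2. Two caches, or two users, are *twins* if they have the same neighborhood. A *type* is an equivalence class of twin caches.

We will often use the following accounting. Given an allocation, for each served pair $(u,s)$ choose one cache $c\in N(u)$ storing $s$, and *credit* $d_{us}$ to that copy of $s$. The credits sum to $CH(Z)$. Deleting copies lowers the hit rate by at most their total credit, and moving a copy to a twin cache costs nothing.

We also need a standard consequence of the ellipsoid method (Karmarkar and Karp, 1982; Grötschel et al., 1988).

**Lemma 1.** *Consider a bounded linear program $\max\{v\cdot y: Ay\le b,\ y\ge0\}$ with $b\ge0$ and optimum $\mathrm{opt}$. Assume that it has polynomially many rows and entries of polynomial length. Suppose that a procedure, given $\pi\ge0$, either returns a column whose dual constraint $\pi$ violates or correctly declares that $b\cdot\pi\ge(1-\varepsilon)\mathrm{opt}$. Then a solution of polynomial support and value at least $(1-2\varepsilon)\mathrm{opt}$ can be found with $\mathrm{poly}(n,1/\varepsilon)$ time and calls.*

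*Proof.* For a target $\mu$, run the ellipsoid method on the dual constraints together with $b\cdot\pi\le\mu$, and abort if the procedure makes a declaration. If $\mu<(1-\varepsilon)\mathrm{opt}$, it never does. The method then returns polynomially many columns whose constraints certify infeasibility. By duality, the program restricted to these columns has optimum greater than $\mu$. A nonzero optimum lies between $2^{-\mathrm{poly}(n)}$ and $2^{\mathrm{poly}(n)}$, so it suffices to try polynomially many powers of $1-\varepsilon$ as $\mu$. ∎

## 3 Upper Bounds: Approximation Schemes

Our algorithms are for HetNC-B, and so they apply to all three variants. We start with networks that have few types. A content has the same size in every cache, so one ordering by size serves all types at once. This lets us use the following rounding argument of Bárány and Grinberg (1981).

**Lemma 2.** *Let $y_1,\dots,y_p$ be explicitly given distributions on finite subsets of $[0,1]^D$. In polynomial time one can choose $a_i$ in the support of $y_i$, for every $i$, so that $\|\sum_{i\le j}(a_i-\mathbb E y_i)\|_\infty\le D$ for all $j$.*

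*Proof.* Insert the distributions in order, and call a distribution *settled* if it is a point mass. Settled distributions are never changed. After each insertion, consider all ways to reweight the $q$ unsettled distributions on their supports while preserving the sum of their means. These form a polytope given by nonnegativity and $q+D$ equations. Move to one of its vertices. It has at most $q+D$ nonzero entries, so at most $D$ distributions remain unsettled. At the end, settle these arbitrarily.

After step $j$, the first $j$ means have their original sum. At most $D$ of them change later, each by at most 1 per coordinate. ∎

We also use the bin packing algorithm of Karmarkar and Karp (1982). A *fractional packing* puts nonnegative weights on multisets of items that fit in one bin, so that every item is covered with weight at least 1, counting multiplicity. If a fractional packing of total weight at most $M\geq 2$ exists, their algorithm finds a packing into $M+O(\log^2M)$ bins in polynomial time.

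**Theorem 3.** *On networks with $m$ types, HetNC-B can be approximated within $1-\varepsilon$ in deterministic time $g(m,\varepsilon)\cdot n^{O(1)}$ for a computable $g$.*

*Proof.* We may assume that $r:=1/\varepsilon$ is an integer, and it suffices to achieve the ratio $1-15\varepsilon$. Choose $M=M(\varepsilon)$ so that the above bin packing bound is at most $(1+\varepsilon)M-1$. Define

$$h_0:=1,\qquad R_i:=r(h_i+M),\qquad h_{i+1}:=r\bigl(h_i+mR_i+(m+1)^2\bigr).$$

If $v$ is the best value of a single feasible copy, then $v\le\mathrm{OPT}\le CSv$. We may assume $v>0$. By trying $O(\log n)$ values, we may assume that we know $V$ with $\mathrm{OPT}\le V\le2\,\mathrm{OPT}$. Fix an optimal allocation that stores each content at most once per type. The first three steps simplify this allocation, and the last two compute one that is nearly as good.

*Step 1: Heavy and light contents.* Rank the contents by non-increasing value in the allocation. For some $i<r$, the contents with ranks in $(h_i,h_{i+1}]$ have total value at most $\varepsilon V$. Delete their copies. The algorithm tries every $i$. Put $h:=h_i$, $R:=R_i$ and $\theta:=V/h_{i+1}$, so that

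$$\bigl(h+mR+(m+1)^2\bigr)\theta=\varepsilon V.\tag{1}$$

The contents of rank at most $h$ are *heavy* and all others are *light*. Every light content now has value at most $\theta$.

*Step 2: Blocks.* We use a simple form of the leveling technique of Fairstein et al. (2020). Sort the caches of each type by non-increasing capacity, and call the first $R$ *single*. If other caches remain, split them into consecutive groups $B_1,\dots,B_p$ of $M$ caches, where the last group may be smaller. Discard $B_p$, and lower the capacities in every other group to the minimum in that group.

To adapt the allocation in such a type, empty the $h+M$ single caches of least credit. This costs at most an $\varepsilon$ fraction of the credit of the type. At most $h+M$ non-single caches belong to $B_1$ or hold a heavy content. Move the contents of each of them into its own emptied cache. Then, for all $j<p$, move the contents of the remaining caches of $B_{j+1}$ into distinct caches of $B_j$.

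The result respects the new capacities, stores heavy contents only in single caches, and has lost at most $\varepsilon V$. A *block* is a single cache or an undiscarded group.

*Step 3: Guessing the heavy contents.* Suppose that the $j$-th heavy content $s_j$ is stored in the set $A_j$ of single caches. Let $\nu_j$ be $f_{s_j}(A_j)$ rounded down to a multiple of $\varepsilon V/h$. Let $L_j$ consist of the $2h$ smallest contents $s$ with $f_s(A_j)\ge\nu_j$, or all of them if there are fewer. Ties are broken by a fixed order.

If $s_j\notin L_j$, then $L_j$ contains a light content $s'_j$ that was not chosen for an earlier index, and $\sigma(s'_j)\le\sigma(s_j)$. Delete all copies of $s'_j$, and then put $s'_j$ in the place of $s_j$. This preserves feasibility and costs at most $\theta+\varepsilon V/h$. By (1), the total cost is at most $2\varepsilon V$.

The algorithm enumerates the number of heavy contents and, for each $j$, the set $A_j$, the number $\nu_j$, and a member of $L_j$. There are at most $(R+1)^m(hr+1)\cdot2h$ choices per index. It rejects guesses that repeat a content or overfill a cache. Otherwise it places the guessed contents, removes them from the catalog, and reduces the capacities accordingly.

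Consider the correct guess, and let $H$ be its value. The remaining contents have a feasible allocation of value at least $\mathrm{OPT}-H-4\varepsilon V$ in which each of them has value at most $\theta$.

*Step 4: A linear program.* For a set $P$ of types, let $f_s(P)$ be the value of storing $s$ once in each type of $P$. Introduce a variable $y_{sP}\ge0$ whenever $f_s(P)\le\theta$. For each block $b$ and each set $I$ of contents that fits in one cache of $b$, introduce $z_{bI}\ge0$. Write $x_{sb}:=\sum_{I\ni s}z_{bI}$. We maximize $\sum f_s(P)y_{sP}$ subject to

$$\sum_Py_{sP}\le1,\qquad \sum_{P\ni\tau}y_{sP}\le\sum_{b\text{ of type }\tau}x_{sb},\qquad \sum_Iz_{bI}\le|b|$$

for all contents $s$, types $\tau$ and blocks $b$.

The dual constraints are $\alpha_s+\sum_{\tau\in P}\beta_{s\tau}\ge f_s(P)$ and, for $b$ of type $\tau$, $\gamma_b\ge\sum_{s\in I}\beta_{s\tau}$. We check the former directly and the latter with the FPTAS for Knapsack. If no violation is found, dividing $\gamma$ by $1-\varepsilon$ gives a feasible dual solution. Lemma 1 thus yields a solution of value at least $\mathrm{OPT}-H-6\varepsilon V$. By increasing $y_{s\emptyset}$, we make each $y_s$ a distribution.

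*Step 5: Rounding.* Order the contents by non-increasing size. Apply Lemma 2 to the vectors $(\mathbf 1_P,f_s(P)/\theta)\in[0,1]^{m+1}$. This selects a set $P_s$ of types for every $s$ and loses at most $(m+1)\theta$ in value. Assign credits to the selected copies. Each credit is at most $\theta$.

For $t>0$, put $F_b(t):=\sum_{\sigma(s)\ge t}x_{sb}$. In each type, the number of selected copies of size at least $t$ is at most $m+1+\sum_bF_b(t)$, where the sum is over the blocks of that type. Delete the $m+1$ largest copies of each type. The bound becomes $\sum_bF_b(t)$.

Give each block $b$ a collection of *slots*, of which exactly $\lceil F_b(t)\rceil$ have size at least $t$, for every $t>0$ (cf. Shmoys and Tardos, 1993). Every slot of $b$ fits in a cache of $b$. Within each type, put the $j$-th largest copy in the $j$-th largest slot. The preceding bound shows that this slot exists and is large enough.

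It remains to pack the slots of each block $b$. Set aside its largest slot. At most $F_b(t)$ of the other slots have size at least $t$.

- If $b$ is a single cache, these slots have total size at most $\int_0^\infty F_b(t)\,dt=\sum_s\sigma(s)x_{sb}$, so they fit. We delete the copy in the largest slot.
- If $b$ is a group, match these slots fractionally, largest first, to contents of no smaller size, so that $s$ receives weight at most $x_{sb}$. In each set $I$, replace each member $s$ by at most one random slot, choosing a slot with probability equal to its weight on $s$ divided by $x_{sb}$. This turns $z_b$ into a fractional packing of the slots of weight at most $M$. We can therefore pack all slots, including the largest, into at most $(1+\varepsilon)M$ bins. We keep the $M$ bins of greatest credit.

Apart from the discarded bins, this step loses at most $((m+1)^2+mR)\theta\le\varepsilon V$. The discarded bins carry at most an $\varepsilon$ fraction of the remaining credit. The final hit rate is at least $(1-\varepsilon)(\mathrm{OPT}-7\varepsilon V)\ge(1-15\varepsilon)\mathrm{OPT}$. Every accepted guess produces a feasible allocation, and we return the best. ∎

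A network with vertex cover number $\mathtt{vc}$ has at most $\min\{C,\,2^U,\,\mathtt{vc}+2^{\mathtt{vc}}\}$ types, which gives the following.

**Corollary 4.** *For each $p\in\{C,U,\mathtt{vc}\}$, HetNC-B can be approximated within $1-\varepsilon$ in time $g(p,\varepsilon)\cdot n^{O(1)}$.*

To handle large networks, we use the decomposition of Klein et al. (1993). To *chop* a graph with period $r$ and offset $a$, run a breadth-first search in each component and delete the edges between layers $i$ and $i+1$ whenever $i\equiv a\pmod r$. They proved that for every graph $H$ there is a constant $\rho$ with the following property. After $\rho$ successive chops of an $H$-minor-free graph, with any offsets, any two vertices in a common component are at distance $O_H(r)$ in the original graph.

**Theorem 5.** *Fix a graph $H$ and an integer $t$. HetNC-B has an EPTAS on $H$-minor-free networks that do not contain the subdivided star with $t$ legs as a subgraph.*

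*Proof.* Let $Q$ be the subgraph of $G$ induced by one vertex from each class of twins. Distinct vertices on the same side of $Q$ have distinct neighborhoods in $Q$.

We first bound the degree of a vertex $v$ of $Q$. The edges of $Q-v$ incident with $N(v)$ contain no matching of size $t$, since this would form a subdivided star centered at $v$. By Kőnig's theorem, they have a vertex cover $W$ with $|W|<t$. Each neighbor of $v$ outside $W$ has its neighborhood inside $W\cup\{v\}$. Hence $v$ has degree at most $t+2^t$.

Put $r:=\lceil\rho/\varepsilon\rceil$ and chop $Q$ with each of the $r^\rho$ sequences of offsets. Each edge is deleted for at most an $\varepsilon$ fraction of the sequences. By the bounds on degree and distance, the size of each resulting component is bounded in terms of $H$, $t$ and $\varepsilon$.

For each sequence, delete the links of $G$ represented by deleted edges of $Q$. This splits $G$ into subnetworks with boundedly many types, and we apply Theorem 3 to each. Charge every pair $(u,s)$ served in an optimal allocation to one link that serves it. For some sequence, the deleted links carry at most $\varepsilon\,\mathrm{OPT}$. The best allocation found therefore has hit rate at least $(1-\varepsilon)^2\mathrm{OPT}$. ∎

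## 4 Upper Bounds: Large Caches

When subdivided stars are present, we decompose the problem by content. Given nonnegative weights on the users, let $f(X)$ be the total weight of $N(X)$. An *$\varepsilon$-oracle* for a network receives such weights, together with nonnegative prices $\pi$ on the caches. It returns a set $X\subseteq\mathcal C$ such that

$$f(X)-\pi(X)\ge(1-\varepsilon)f(Y)-\pi(Y)\qquad\text{for all }Y\subseteq\mathcal C.$$

Put $\eta_k:=\dfrac1{2\lfloor\sqrt k\rfloor}+\dfrac2k$.

**Theorem 6.** *Given an $\varepsilon$-oracle for its network, a $k$-large instance of HetNC-B can be approximated within $1-2\varepsilon-\eta_k$ deterministically, with $\mathrm{poly}(n,1/\varepsilon)$ time and oracle calls.*

*Proof.* We may assume $\eta_k<1$. Consider the relaxation that maximizes $\sum_{s,X}f_s(X)y_{sX}$ over $y\ge0$ subject to

$$\sum_Xy_{sX}\le1\quad(s\in\mathcal S),\qquad \sum_s\sum_{X\ni c}\sigma(s)y_{sX}\le\kappa(c)\quad(c\in\mathcal C).$$

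Its dual constraints are $\alpha_s+\sigma(s)\beta(X)\ge f_s(X)$. For each $s$, call the oracle with weights $d_{us}$ and prices $\sigma(s)\beta_c$. If no returned set violates its constraint, then $(\alpha,\beta)/(1-\varepsilon)$ is dual feasible. Lemma 1 gives a solution $y$ of value at least $(1-2\varepsilon)\mathrm{OPT}$.

Draw the sets $X_s$ independently according to $y$, giving any unused probability to $\emptyset$. Let $a_{sc}$ be the credit of the copy of $s$ in $c$, defined by a fixed rule so that it depends only on $X_s$. Let $\Lambda_c$ be the total size sent to $c$.

Each cache keeps its copies in non-increasing order of credit per unit size, until the next one does not fit. If $\Lambda_c>\kappa(c)$, it keeps at least a fraction $(\kappa(c)-\sigma_{\max})/\Lambda_c$ of its credit. So the fraction that it loses is always at most

$$\frac{\sigma_{\max}+(\Lambda_c-\kappa(c))^+}{\kappa(c)}.$$

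Let $D_{sc}$ be the total size sent to $c$ by contents other than $s$, minus its expectation. Then $\Lambda_c-\kappa(c)\le\sigma_{\max}+D_{sc}$. The variable $D_{sc}$ is independent of $X_s$ and has mean zero. Its variance is at most $\sigma_{\max}\kappa(c)\le b_c^2$, where $b_c:=\kappa(c)/\lfloor\sqrt k\rfloor$. Since $D^+\le(D+b)^2/(4b)$ for all real $D$ and $b>0$, the resulting feasible allocation has hit rate at least

$$\Phi:=\sum_{s,c}a_{sc}\left(1-\frac2k-\frac{(D_{sc}+b_c)^2}{4b_c\,\kappa(c)}\right).$$

The expectation of each bracket is at least $1-\eta_k$. By independence, $\mathbb E\Phi\ge(1-\eta_k)(1-2\varepsilon)\mathrm{OPT}$.

After some of the sets $X_s$ are fixed, the two factors of each term remain independent, and their expectations can be computed in polynomial time. The method of conditional expectations therefore finds an outcome with $\Phi\ge\mathbb E\Phi$. ∎

For minor-free networks, an oracle follows from the approach of Baker (1994). We use a theorem of Demaine et al. (2005). For fixed $H$ and any $r\ge2$, the edges of an $H$-minor-free graph can be partitioned in polynomial time into $r$ sets, such that deleting any one set leaves treewidth $O_H(r)$.

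**Corollary 7.** *For fixed $H$ and $\varepsilon>0$, the $k$-large instances of HetNC-B on $H$-minor-free networks can be approximated within $1-2\varepsilon-\eta_k$ in polynomial time.*

*Proof.* Take such a partition $E_1,\dots,E_r$ with $r\ge1/\varepsilon$. Let $f^i\le f$ be the coverage function of $G-E_i$. Maximize $f^i(X)-\pi(X)$ exactly by dynamic programming on a tree decomposition. A state records which caches of the bag are chosen and which of its users are already covered. Return the best set over all $i$. For any $Y$, fixing one link for each covered user shows that $f^i(Y)\ge(1-1/r)f(Y)$ for some $i$. This is an $\varepsilon$-oracle, so Theorem 6 applies. ∎

In a *unit-disk network*, the caches and users are given as rational points in the plane, and a user is linked to the caches within distance 1. The closest results to the oracle we need are the PTAS of Li and Jin (2015), in which disks have prices but all points must be covered, and that of Chaplick et al. (2018), in which points may be left uncovered but all disks cost the same.

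Like Li and Jin, we sweep several envelopes of disks at once, and the difficulty is to order them consistently. We handle this by giving up the users that lie almost horizontally from their cache. The Voronoi diagram of the solution then supplies a consistent order.

**Theorem 8.** *The $k$-large instances of HetNC-B on unit-disk networks can be approximated within $1-2\varepsilon-\eta_k$ in time $n^{O(1/\varepsilon^2)}$.*

*Proof.* By Theorem 6, it suffices to construct an $\varepsilon$-oracle. Merge users at the same point. Put $r:=\lceil3/\varepsilon\rceil$ and $\delta:=1/(8r)$.

*Frames.* A *frame* is a pair $(j,a)\in\{0,\dots,r-1\}^2$. It rotates the coordinates by the angle $2\arctan(j/r)$, which preserves rationality. It then cuts the plane into half-open $r\times r$ *windows* with corners in $(a,a)+r\mathbb Z^2$. Each window is divided into $8r^2$ half-open horizontal *strips* of height $\delta$.

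*The algorithm.* A *front* of a strip is a set of its users of the form

$$\{u:u\preceq e\}\ \cup\ \{u:u\preceq e'\text{ and }u\le_{\rm lex}u_0\}.$$

Here $u_0$ is a user, and each of $e,e'$ is $\pm\infty$ or a non-horizontal line through two input points. The notation $u\preceq e$ means that $u$ is on or to the left of $e$. The lexicographic order compares $x$-coordinates first. There are polynomially many fronts, including the empty set and the set of all users of the strip.

A *state* of a window consists of a *pool* of at most $57r^2$ of its caches and one front per strip. A *move* replaces the pool $Q$ by any pool $Q'$, and each front by a front containing it. Its *gain* is the weight of the users that newly enter a front and are linked to $Q'$, minus $\pi(Q'\setminus Q)$.

In each window, dynamic programming finds a sequence of at most $C+1$ moves from the empty state with maximum total gain, in time $n^{O(r^2)}$. Let $X$ be the union of all pools used in all windows. No user is counted twice and every member of $X$ is paid for, so $f(X)-\pi(X)$ is at least the total gain. We return the best $X$ over all frames.

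*Choosing a frame.* Fix $Y\subseteq\mathcal C$. We may assume that its members have distinct positions. The *owner* of a user in $N(Y)$ is its nearest member of $Y$, with ties broken by a fixed order. Under this rule the Voronoi cells are convex and pairwise disjoint. A user is *far* if its distance from its owner exceeds $1/2$. It is *lost* in a frame if it lies in a different window from its owner, or if it is far and their $y$-coordinates differ by at most $\delta$.

For each $j$, the first event occurs for at most two values of $a$. The second requires the direction from the user to its owner to be within an angle $1/(2r)$ of horizontal, with strict inequality. The rotation angles are less than a right angle and differ pairwise by at least $1/r$, so this occurs for at most one $j$. Hence in some frame the lost users weigh at most $3f(Y)/r\le\varepsilon f(Y)$.

Fix this frame and a window, and restrict $Y$ to the window. It suffices to find moves that collect all users of the window that have an owner and are not lost, while paying only for members of $Y$, and for each at most once.

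Divide the window into $9r^2$ squares of side $1/3$. Let $Y_0$ contain one member of $Y$ from each square that has one. Since $1/2+\sqrt2/3<1$, the set $Y_0$ covers those of the required users that are not far. Call the other required users *active*. Let $Y_1$ be the set of their owners. For $c\in Y_1$, let $T_c$ be the convex hull of $c$ and the active users that it owns.

The sets $T_c$ lie in distinct Voronoi cells, so they are pairwise disjoint. Each has height greater than $\delta$. Moreover:

(∗) *Along any horizontal line, the sets $T_c$ appear in strictly increasing order of the coordinate $x_c$.*

Indeed, let $z\in T_c$ lie to the left of $z'\in T_{c'}$ on such a line. Adding $\|z-c\|^2\le\|z-c'\|^2$ and $\|z'-c'\|^2\le\|z'-c\|^2$ gives $(x_{z'}-x_z)(x_{c'}-x_c)\ge0$. By the tie-breaking rule, one of the two inequalities is strict, and so $x_c<x_{c'}$.

*Ordering one strip.* Consider a strip with bottom line $\ell$ and top line $\ell'$. Every $T_c$ that meets it meets one of these lines. Call $c$ *lower* if $T_c$ meets only $\ell$, *upper* if it meets only $\ell'$, and *spanning* if it meets both.

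For each spanning $c$, draw the line through a lowest and a highest vertex of $T_c$. Within the strip, this line lies in $T_c$. These lines therefore divide the strip into *compartments*, each taken with its right boundary. For a lower or upper cache $c$, the part of $T_c$ in the closed strip lies in one compartment, to which we assign $c$.

We give each active user $u$ of the strip a *server* that covers it.

- If its owner is spanning, the owner is the server. By convexity and disjointness, its line bounds the compartment of $u$.
- If its owner is lower, then the owner lies below $\ell$, as their $y$-coordinates differ by more than $\delta$. Among the lower caches of this compartment that lie below $\ell$, the server is the one whose disk reaches highest on the vertical line through $u$. Ties go to the leftmost. Since the owner is a candidate, the server covers $u$.
- If its owner is upper, the definition is symmetric.

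Within a compartment, the lower servers move weakly to the right as the users do. Suppose otherwise that $x_u<x_{u'}$ and that their servers satisfy $x_c>x_{c'}$. Both disks then meet both vertical lines. The height of the upper arc of $c$ minus that of $c'$ is strictly increasing in $x$, by strict concavity. It is nonnegative at $x_u$, and hence positive at $x_{u'}$. This contradicts the choice of $c'$. The same holds for upper servers.

Visit the users compartment by compartment from the left, in lexicographic order within each, and build a list of caches as follows. When an active user has an unlisted lower server, append all unlisted lower caches of the compartment up to and including that server, in order of $x$-coordinate. Do the same for upper servers. At the end of a compartment, append its remaining caches in order of $x$-coordinate, followed by the spanning cache on its right, if any. The construction has three properties.

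1. Just after an active user is visited, its server is the last listed cache of its kind (lower, upper or spanning), or the first unlisted spanning cache.
2. By (∗), the list orders the sets meeting $\ell$ from left to right, and likewise those meeting $\ell'$.
3. Every initial segment of the visiting order is a front.

*Combining the strips.* By convexity, the caches that a list shares with the lists of the strips below it are exactly those whose sets meet its bottom line. By property 2, it orders them as the preceding list does. Two linear orders that agree on their common elements have a common extension. By induction, all lists therefore extend to one order $c_1,\dots,c_p$ of $Y_1$.

For $0\le i\le p$, let the pool $Q_i$ consist of $Y_0$ and the following caches, where they exist. For each strip and each of the three kinds, take the last cache of that kind in $\{c_1,\dots,c_i\}$ and the first one outside it. Then $|Q_i|\le9r^2+6\cdot8r^2=57r^2$. A cache $c_a$ is a "first" cache on intervals of indices ending at $a-1$, and a "last" cache on intervals starting at $a$. So the pools containing it are consecutive, and it is paid for once.

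In move $i$, use the pool $Q_i$. Advance each front to the last active user after whose visit the list was contained in $\{c_1,\dots,c_i\}$. In move $p$, advance it to all users. When an active user enters a front in move $i$, the caches of its strip among $c_1,\dots,c_i$ are exactly those listed just after its visit. By property 1, its server is in $Q_i$. The other required users are covered by $Y_0$, which is in every pool. This is the desired sequence of moves. ∎

## 5 Lower Bounds: Hardness of Approximation

We prove our lower bounds for HomNC, so that they hold for all three variants. The first shows that large caches do not help on subcubic networks. We reduce from Max-Cut on cubic graphs, which is APX-hard (Alimonti and Kann, 2000).

**Theorem 9.** *There is a constant $\delta_0>0$ such that, for every $k\ge1$, it is NP-hard to approximate HomNC within $1-\delta_0$, even if $\Delta=3$, every capacity is $k$, and $S=2k$.*

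*Proof.* Let $H=(V,E)$ be a cubic graph with maximum cut size $\mu\ge|E|/2$. Create a cache of capacity $k$ for each vertex. For each edge, create a user linked to its two endpoints. Every user has demand 1 for each of $2k$ contents.

We may assume that all caches are full. The user of an edge $xy$ then receives $k+|Z(x)\triangle Z(y)|/2$ contents, so

$$CH(Z)=k|E|+\tfrac12\sum_s\mathrm{cut}(X_s).$$

Storing $k$ contents on one side of a maximum cut and the other $k$ on the other side shows that $\mathrm{OPT}=k(|E|+\mu)$. If $CH(Z)\ge(1-\delta)\mathrm{OPT}$, then by averaging some $X_s$ cuts at least $\mu-\delta(|E|+\mu)\ge(1-3\delta)\mu$ edges. ∎

The second lower bound uses the subdivided stars on which Ganian et al. proved NP-hardness. We reduce from the following problem, which is NP-hard for some constant $\gamma>0$ (Petrank, 1994).

> **Gap 3-Dimensional Matching**
>
> **Input:** A set of $3q$ elements and a family of triples, with each element in one, two or three triples.
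>
> **Task:** Distinguish whether there are $q$ disjoint triples, or every family of disjoint triples has size at most $(1-\gamma)q$.

The idea is to merge $k$ constraints into one user, so that their errors add up to order $\sqrt k$. Charikar et al. (2011) use a similar amplification for discrepancy.

**Theorem 10.** *There is a constant $\delta_1>0$ such that, for every $k\ge1$, it is NP-hard to approximate HomNC within $1-\delta_1/\sqrt k$, even on $k$-large instances whose network is a subdivided star centered at a cache.*

*Proof.* We may assume that $q$ is large in terms of $k$, since smaller instances can be solved by brute force. Create one content for each triple. For each element $e$, let $A_e$ consist of the triples containing $e$, padded to size 4 with new *filler* contents private to $e$.

Create a central cache of capacity $q$. For every tuple $(e_1,\dots,e_k)$ whose sets $A_{e_i}$ are pairwise disjoint, create a user with demand 1 for each of the $4k$ contents in their union. Link this user to the center and to a private cache of capacity $3k$. The instance is $k$-large and, for fixed $k$, has polynomial size.

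Suppose that the center stores the set $W$, and put $\xi(e):=1-|W\cap A_e|$. When its private cache is filled optimally, the user of $(e_1,\dots,e_k)$ receives

$$4k-\Bigl(\sum_i\xi(e_i)\Bigr)^+$$

of its contents. If there are $q$ disjoint triples, storing them in the center makes $\xi$ identically zero, and all demand is served.

For the other direction, suppose that there are at most $(1-\gamma)q$ disjoint triples, and let $|W|\le q$. For a uniformly random element, $-3\le\xi\le1$. Also $\mathbb E\xi\ge0$, since each content lies in at most three of the sets $A_e$.

We claim that $\Pr[\xi=1]\ge\gamma/3$. Replace each filler in $W$ by a triple containing its element, and pad the result to a list of exactly $q$ triples, allowing repetitions. Suppose that this list misses $j$ elements. Its $3q$ incidences then include exactly $j$ repeated ones, so deleting at most $j$ triples makes it disjoint. Thus $j\ge\gamma q$. Every missed element has $\xi=1$, which proves the claim.

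Let $\Xi$ be the sum of $k$ independent copies of $\xi$. Then $\mathbb E\Xi\ge0$ and $\mathbb E\Xi^2\ge k\,\mathbb E\xi^2\ge\gamma k/3$. The centered summands have absolute value at most 4, so $\mathbb E(\Xi-\mathbb E\Xi)^4\le768k^2$. Hence

$$\mathbb E\Xi^4\le8(\mathbb E\Xi)^4+8\cdot768k^2\le B\,(\mathbb E\Xi^2)^2$$

for a constant $B$ depending only on $\gamma$. By Hölder's inequality,

$$\mathbb E\Xi^+\ge\tfrac12\mathbb E|\Xi|\ge\frac{(\mathbb E\Xi^2)^{3/2}}{2(\mathbb E\Xi^4)^{1/2}}\ge\beta\sqrt k,\qquad\text{where }\beta:=\sqrt{\gamma/(12B)}.$$

Each $A_e$ meets at most seven of the sets $A_{e'}$, including itself. A random tuple therefore fails to define a user with probability at most $2k^2/q$. Since $\Xi^+\le k$, the average user misses at least $\beta\sqrt k-2k^3/q\ge\beta\sqrt k/2$ of its $4k$ contents. So at most a fraction $1-\beta/(8\sqrt k)$ of the demand can be served, and we may take $\delta_1:=\beta/9$. ∎

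## 6 Structural Parameters: The Trichotomy

We can now assemble the landscape of Table 1.

**Theorem 11.** *Assume P ≠ NP, and let $\mathcal G$ be a class of graphs closed under topological minors. The following holds for each of HomNC, HetNC-U and HetNC-B, and for every $k\ge1$.*

1. *If $\mathcal G$ omits some subcubic graph and some subdivided star, then $L_{\mathcal G}(k)=0$. Moreover, there is an EPTAS for all instances on $\mathcal G$, whether or not they are $k$-large.*
2. *If $\mathcal G$ omits some subcubic graph and contains all subdivided stars, then*
$$\frac{\delta_1}{\sqrt k}\le L_{\mathcal G}(k)\le\frac1{2\lfloor\sqrt k\rfloor}+\frac2k.$$
3. *If $\mathcal G$ contains all subcubic graphs, then $\delta_0\le L_{\mathcal G}(k)\le1$.*

*Proof.* Suppose that $\mathcal G$ omits a subcubic graph $H$. Then no member of $\mathcal G$ has $H$ as a topological minor. A subcubic minor of a graph is also a topological minor (Diestel, 2017, Section 1.7), so all members of $\mathcal G$ are $H$-minor-free.

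If $\mathcal G$ also omits a subdivided star, then no member contains that star as a subgraph, and Theorem 5 gives item 1. Otherwise, Theorem 10 gives the lower bound in item 2. The upper bound follows from Corollary 7 by letting $\varepsilon$ tend to zero. Item 3 follows from Theorem 9. ∎

The same proof gives the dichotomy between items 1 and 2 for every class that is closed under subgraphs and excludes a fixed minor. Within these classes, subdivided stars are thus the only obstacle to an approximation scheme.

Theorem 9 with $k=1$ has $S=\lambda=2$, $K=1$ and $\Delta=3$. Together with Corollary 4, it settles all combinations of the six parameters.

**Corollary 12.** *Assume P ≠ NP, and let $p$ be the sum of a subset of $\{C,U,S,K,\Delta,\lambda\}$. Each of the three variants has a $(1-\varepsilon)$-approximation in time $g(p,\varepsilon)\cdot n^{O(1)}$ if and only if the subset contains $C$ or $U$.*

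Unit-disk networks have the same loss as the second row of Table 1.

**Corollary 13.** *Assume P ≠ NP. For each of the three variants, the loss on $k$-large instances with unit-disk networks is $\Theta(1/\sqrt k)$.*

*Proof.* The upper bound is Theorem 8. For the lower bound, we realize the networks of Theorem 10. Place the center at the origin and the users at distinct rational points of the unit circle. Place the private cache of user $u$ at $2u$. It is at distance 1 from $u$, while every other user $u'$ satisfies $\|u'-2u\|^2=5-4\langle u,u'\rangle>1$. ∎

## 7 Extra Memory: Removing the Loss

An operator who cares about cache misses may prefer buying memory to losing any hits. In this section, the algorithm may use enlarged caches, while OPT refers to the original capacities. We use orientations of small out-degree, as Bansal and Umboh (2017) did for Dominating Set.

**Theorem 14.** *Suppose that the links are oriented so that every user has out-degree at most $a$ and every cache has out-degree at most $b$, where $a,b\ge1$. For HetNC-B, one can compute in polynomial time an allocation with hit rate at least OPT that stores total size at most $(a+b)\kappa(c)+\sigma_{\max}$ in each cache $c$.*

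*Proof.* By linear programming, maximize $\sum_{u,s}d_{us}\min\{1,\sum_{c\in N(u)}x_{cs}\}$ over $x\ge0$ with $\sum_s\sigma(s)x_{cs}\le\kappa(c)$ for all $c$. The optimum is at least OPT. Define

$$t_{cs}:=\min\{1,(a+b)x_{cs}\},\qquad t'_{us}:=\min\Bigl\{1,\frac1b\sum_{c\to u}t_{cs}\Bigr\}.$$

Let $m_{us}$ be the largest of $t'_{us}$ and the numbers $t_{cs}$ with $c\in N(u)$. If $m_{us}<1$, then none of these numbers was truncated, and so $(a+b)\sum_{c\in N(u)}x_{cs}\le am_{us}+bm_{us}$. It follows that $\sum d_{us}m_{us}\ge\mathrm{OPT}$.

Order the contents $s_1,\dots,s_S$ by non-increasing size, and build a flow network as follows.

- Each cache $c$ has a path from the source through nodes $v_{c,S},\dots,v_{c,1}$. The arc entering $v_{c,j}$ has capacity $\lceil\sum_{i\le j}t_{cs_i}\rceil$.
- An arc of capacity 1 leads from $v_{c,j}$ to a node $(c,s_j)$.
- Arcs of capacity 1 lead from $(c,s)$ to the sink, and to a node $(u,s)$ for each link $c\to u$.
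- An arc of capacity 1 leads from each $(u,s)$ to the sink.

If $m_{us}=t'_{us}$, put profit $d_{us}$ on the arc leaving $(u,s)$. Otherwise, add this profit to the arc entering one node $(c,s)$ with $c\in N(u)$ and $t_{cs}=m_{us}$.

There is a fractional flow that sends $t_{cs}$ through each $(c,s)$ and $t'_{us}$ through each $(u,s)$, using at most $t_{cs}/b$ on each arc from $(c,s)$ to $(u,s)$. Its profit is at least OPT. Compute an integral flow of maximum profit, and store $s$ in $c$ whenever the flow uses $(c,s)$.

Each profit collected belongs to a distinct served pair, so the hit rate is at least OPT. For every $j$, the number of contents among $s_1,\dots,s_j$ stored in $c$ is less than $1+\sum_{i\le j}t_{cs_i}$. Summation by parts bounds their total size by $\sigma_{\max}+\sum_s\sigma(s)t_{cs}\le\sigma_{\max}+(a+b)\kappa(c)$. ∎

A graph has an orientation with out-degrees at most $d$ exactly when each subgraph has at most $d$ times as many edges as vertices, and such an orientation can be found in polynomial time. The factor $a+b$ is therefore 2 on forests, 4 on planar networks, and constant whenever the degeneracy is bounded.

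For the lower bound, we use the two-color case of a theorem of Guruswami and Lee (2018). For all $Q\ge2$ and $\varepsilon>0$, it is NP-hard to distinguish the following cases for a $2Q$-uniform hypergraph. In the first, there is a 2-coloring in which every hyperedge has at least $Q-1$ vertices of each color. In the second, every set containing at least an $\varepsilon$ fraction of the vertices contains a hyperedge.

**Theorem 15.** *Fix $1\le\alpha<2$ and $k\ge1$. For $k$-large instances of HomNC on subdivided stars, it is NP-hard to distinguish whether all demand can be served, or some demand must be missed even after all capacities are multiplied by $\alpha$.*

*Proof.* Choose $Q\ge\max\{k,2\}$ with $\alpha(Q+1)<2Q$, and put $\varepsilon:=1-\alpha/2$. The contents are the $S$ vertices of the hypergraph, and the center has capacity $\lfloor S/2\rfloor\ge Q$. Each hyperedge becomes a user that demands its vertices. This user is linked to the center and to a private cache of capacity $Q+1$.

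In the first case, store the smaller color class in the center. Each private cache can hold the remaining demand of its user. In the second case, the enlarged center omits at least $\varepsilon S$ contents, and hence an entire hyperedge. The enlarged private cache of that user cannot hold all of its $2Q$ contents. ∎

Since $k$ is arbitrary, additional room for a constant number of contents does not affect this bound. The factor 2 on forests is thus optimal unless P = NP.

## 8 Impact, Limitations, and Conclusion

Planarity and bounded treewidth do not make network caching exactly solvable, but they do make it nearly solvable. On such networks, bounded degree gives an efficient approximation scheme for arbitrary content sizes. Without a degree bound, the unavoidable loss has order $1/\sqrt k$, which vanishes as caches grow. Bounded degree alone gives neither conclusion, unless P = NP.

All of our algorithms are deterministic, although their dependence on $\varepsilon$ is large and we have not tried to optimize it. Theorem 11 determines the order of the loss and leaves its leading constant open. It also treats caches and users symmetrically. A natural next step is to classify families that bound the degree of the caches while allowing a user to reach arbitrarily many of them. Another is to find the least memory factor for planar networks, which Theorems 14 and 15 place between 2 and 4.
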